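# Profile Maximum Score Estimation: Failure of the Cube Root Rate and a Fractional Brownian Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the profile maximum score estimator in the partially linear binary choice model, where the nonparametric component is re-estimated by kernel-localized maximum score at each candidate slope. Delsol and Van Keilegom (2015) proposed this estimator and expected it to converge at rate $n^{1/3}$. We prove that its exact rate is $n^{1/3}h^{1/21}$, where $h$ is the bandwidth. The limit is the maximizer of a fractional Brownian field with Hurst index $1/4$ minus a quadratic form. Besides smoothness and nondegeneracy conditions, we assume that the nonparametric component has a scalar argument, trimmed to a set where its derivative does not vanish, that the kernel is constant near the origin, and that $h$ lies between $n^{-1/5}$ and the order that is optimal for the first step. The same limit holds, without the flatness condition on the kernel, when the first step uses an independent sample. The cause is that the first step is rough in the slope. Linearizing it restores the cube root rate.

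**Key Words:** Bessel process; Binary choice; Cube root asymptotics; Fractional Brownian motion; Maximum score; Nuisance parameter; Profile estimation.

## 1 Introduction

Suppose that a parameter is estimated by maximizing a discontinuous criterion that contains an estimated nuisance function. A basic question is whether the estimator behaves as it would if that function were known. Delsol and Van Keilegom (2015) give high-level conditions under which the rate is unaffected, and they allow the nuisance estimator to depend on the parameter. In their fully worked example the nuisance function is a weight that does not depend on the parameter. In their Section 6.2 it depends on the parameter and sits inside the indicator. The model there is
$$Y=1\{X_0+\beta_0^TX+g(Z)-\varepsilon\ge 0\},\qquad \operatorname{med}(\varepsilon\mid X_0,X,Z)=0, \tag{1}$$
where we have normalized one coefficient to one. For each $\beta$ they estimate $g$ by a local version of the maximum score estimator of Manski (1975), and then maximize the resulting score over $\beta$. They expect a cube root rate and leave the matter open.

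The usual arguments support this expectation. The population criterion is stationary with respect to the nuisance function, and for the bandwidths considered here the first step has error $o_P(n^{-1/4})$. Nevertheless, under the conditions summarized in the abstract and listed in Section 2, we show that
$$n^{1/3}h^{1/21}(\hat\beta-\beta_0)\ \xrightarrow{\ \mathcal L\ }\ \operatorname{argmax}_u\{\mathbb G(u)-\tfrac12u^THu\},$$
where $\mathbb G$ is a Gaussian field with stationary increments that is self-similar with index $1/4$. In particular, $n^{1/3}\|\hat\beta-\beta_0\|\to\infty$ in probability. Computing the first step on an independent sample changes nothing. Thus orthogonality, a fast first step and sample splitting, even together, preserve neither the rate nor the type of limit in Kim and Pollard (1990).

The mechanism is heuristically as follows. On the scale $\delta=(nh)^{-1/3}$, the first step maximizes a Brownian motion minus a parabola. Moving $\beta$ by $t\delta$ perturbs this process by an amount of order $|t|^{1/2}$. With probability of order $|t|^{1/2}$, two separated peaks are that close in height, and the maximizer jumps. Hence about $n\delta|t|^{1/2}$ observations are reclassified, instead of $n\delta|t|$. Balancing the noise $(n\delta|t|^{1/2})^{1/2}$ against the drift $n\delta^2t^2$ gives $|t|\approx h^{2/7}$.

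The existing theory does not describe this situation. Chen, Lee and Sung (2014) and Seo and Otsu (2018, Section 2.1) require the nuisance estimator to converge at least as fast as the estimator of interest. In Gao, Xu and Xu (2020) the first step is a regression estimator that does not depend on the parameter. Krief (2014) treats model (1) by smoothing the indicator, following Horowitz (1992), and obtains a normal limit under higher-order smoothness. Fractional Brownian limits are known when the data are long-range dependent (Anevski and Hössjer, 2006) or are themselves fractal (McKeague and Sen, 2010). Here the data are i.i.d. with smooth conditional densities, and the roughness is created by profiling alone.

Several ideas in the proof have antecedents. Groeneboom (1989) studied the jumps of the Brownian argmax under a linear tilt. Near-ties between peaks are central in Corwin, Hammond, Hegde and Matetski (2021). The Bessel description of a Brownian maximum is used as in Asmussen, Glynn and Pitman (1995), and maxima are smoothed as in Chernozhukov, Chetverikov and Kato (2013). The two main new ingredients are an exact formula for the displacement of the argmax (Lemma 6), and a conditioning argument that separates the two steps although they use the same data.

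Section 2 sets up the problem. Section 3 gives consistency and a preliminary rate, and Section 4 gives the main result. Section 5 shows how to recover the cube root rate. All proofs are in the Appendix.

## 2 Notations and definitions

We observe $n$ i.i.d. copies of $(Y,X_0,X,Z)$ satisfying (1), with $X\in\mathbb R^d$ and $X_0,Z\in\mathbb R$. Put
$$S=2Y-1,\qquad \theta=\beta-\beta_0,\qquad T=-X_0-\beta_0^TX,\qquad T_\theta=T-\theta^TX,$$
so that $X_0+\beta^TX+a\ge0$ if and only if $T_\theta\le a$. Fix a compact interval $\mathcal A$ and a trimming set $I$. Let $\hat g_\theta(z)$ be the smallest maximizer over $a\in\mathcal A$ of
$$K_n(\theta,a,z)=\sum_{i}S_i\,k\Big(\frac{Z_i-z}{h}\Big)1\{T_{\theta i}\le a\}.$$
The estimator $\hat\theta=\hat\beta-\beta_0$ is any maximizer over $\Theta$ of
$$M_n(\theta)=n^{-1}\sum_iS_i1\{Z_i\in I\}1\{T_{\theta i}\le\hat g_\theta(Z_i)\}.$$
We write $M_n^\circ$ for the infeasible criterion in which $\hat g_\theta$ is replaced by the function $g_\theta$ of (A3) below.

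Let $f(t,z|x)$ be the density of $(T,Z)$ given $X=x$, and set
$$q(t,z|x)=f(t,z|x)\,E(S\mid T=t,Z=z,X=x).$$
By (1), $q\ge0$ for $t\le g(z)$ and $q\le0$ for $t>g(z)$. Define
$$Q_\theta(a,z)=E\int_{g(z)}^{a+\theta^TX}q(t,z|X)\,dt,\qquad \omega(z,x)=-\partial_tq(g(z),z|x).$$

We work under the following assumptions.

**(A1)** $\Theta$ is compact and contains $0$ in its interior. The vector $X$ is bounded and has a nonsingular covariance matrix. The set $I$ is a finite union of nondegenerate compact intervals. On a neighborhood $I^+$ of $I$, the function $g$ is continuously differentiable, has $g'\ne0$, and takes values in the interior of $\mathcal A$.

**(A2)** For an integer $r\ge2$, the functions $f$ and $q$ are $r$ times continuously differentiable in $(t,z)\in\mathbb R\times I^+$. They and these derivatives are bounded, uniformly in $x$. Both $f(g(z),z|x)$ and $\omega(z,x)$ are bounded away from zero for $z\in I^+$, uniformly in $x$.

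**(A3)** For each $\theta\in\Theta$ and $z\in I$, the function $Q_\theta(\cdot,z)$ has a unique maximizer $g_\theta(z)$ on $\mathcal A$.

**(A4)** The kernel $k$ has bounded variation and support in $[-1,1]$, with $\int k=1$ and $\int u^jk(u)du=0$ for $1\le j<r$. For some positive constants, $cn^{-1/5}\le h\le Cn^{-1/(3r+1)}$.

**(A5)** One of the following holds:

(a) $k$ equals a positive constant on some interval $[-\eta,\eta]$;

(b) $K_n$ is computed from an independent auxiliary sample of size $n$, with the same law.

**Remark 1**

(i) Case (a) is the estimator of Delsol and Van Keilegom (2015), with trimming. It covers the uniform and trapezoidal kernels. Case (b) is its split-sample version.

(ii) Condition (A3) says that the nuisance function is well defined. It follows from (A1) and (A2) when $\Theta$ is small enough.

(iii) The upper bound on $h$ balances the bias $h^r$ of the first step against its stochastic error $(nh)^{-1/3}$.

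(iv) For an example, let $X_0$ be standard normal, $X$ a random sign, $Z$ uniform on $[0,1]$ and $\varepsilon$ logistic, all independent. Take $g(z)=z$, $I=[0.1,0.9]$, $\mathcal A=[-1,2]$, $\Theta$ small, the uniform kernel and $h=n^{-1/7}$. All the assumptions hold with $r=2$.

Finally, let
$$\bar f(z)=Ef(g(z),z|X),\qquad \bar\omega(z)=E\omega(z,X),\qquad \mu(z)=E[\omega(z,X)X]/\bar\omega(z),$$
$$H=\int_IE\big[\omega(z,X)\{X-\mu(z)\}\{X-\mu(z)\}^T\big]dz,\qquad M(\theta)=\int_IQ_\theta(g_\theta(z),z)\,dz.$$
The matrix $H$ is positive definite. We denote by $\nu_z(dx)=f(g(z),z|x)P_X(dx)/\bar f(z)$ the law of $X$ on the decision boundary, and we put $\delta=(nh)^{-1/3}$.

## 3 Consistency and a preliminary rate

We first show that $\hat\beta$ converges at least as fast as the first step, up to logarithms.

**Theorem 1** *Assume (A1)–(A5). There are a neighborhood $\Theta_0$ of $0$ and a constant $b$ such that, with probability tending to one,*
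$$\sup_{\theta\in\Theta_0,\,z\in I}|\hat g_\theta(z)-g_\theta(z)|\le\delta\log n\qquad\text{and}\qquad\|\hat\beta-\beta_0\|\le\delta(\log n)^b.$$

## 4 Asymptotic distribution

We start by describing the limit. Let $\pi$ be a compactly supported law on $\mathbb R$. Let $\mathcal R$ be a two-sided Bessel(3) process, made of two independent copies started at $0$. Let $\zeta$ be an independent, continuous, centered stationary Gaussian process whose covariance at lag $u$ is
$$\tfrac12\iint|u+x-x'|\,\pi(dx)\pi(dx')-\tfrac12|u|.$$
Define
$$\xi_\pi=\sup_{u\in\mathbb R}\Big\{\zeta(u)-\int\mathcal R(u+x)\,\pi(dx)\Big\},\qquad \chi(\pi)=E|\xi_\pi-\xi'_\pi|,$$
where $\xi'_\pi$ is an independent copy of $\xi_\pi$. For a standard Brownian motion $B$, let $\varphi_\lambda$ be the density of $\max_{s\ge0}\{B(s)+\lambda s-s^2\}$, and put
$$\kappa=\frac12\int_{\mathbb R}\int_0^\infty\varphi_\lambda(v)\varphi_{-\lambda}(v)\,dv\,d\lambda .$$
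Write $\pi_{z,u}$ for the law of $u^T\{X-\mu(z)\}$ when $X\sim\nu_z$, and set
$$\varrho(z)=\Big\{\frac{4\bar f(z)\int k^2}{\bar\omega(z)^2}\Big\}^{1/3},\qquad \Gamma(u)=\kappa\int_I\bar f(z)\,\varrho(z)^{1/2}\,\chi(\pi_{z,u})\,dz. \tag{2}$$
Brownian scaling gives $\Gamma(su)=s^{1/2}\Gamma(u)$ for $s>0$. By Lemma 6, $0<\Gamma(u)<\infty$ for $u\ne0$.

**Theorem 2** *Assume (A1)–(A5). Let $\mathbb G$ be the continuous centered Gaussian field on $\mathbb R^d$ with $\mathbb G(0)=0$ and $E\{\mathbb G(u)-\mathbb G(u')\}^2=\Gamma(u-u')$. Then $\mathbb G(u)-\frac12u^THu$ has almost surely a unique maximizer $u^*$, and*
$$n^{1/3}h^{1/21}(\hat\beta-\beta_0)\xrightarrow{\ \mathcal L\ }u^*.$$
*Moreover $P(u^*=0)=0$, so that $n^{1/3}\|\hat\beta-\beta_0\|\to\infty$ in probability.*

**Remark 2**

(i) For $d=1$, the variable $u^*$ is distributed as
$$\{4\Gamma(1)/H^2\}^{2/7}\operatorname{argmax}_u\{B_{1/4}(u)-u^2\},$$
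where $B_{1/4}$ is a standard fractional Brownian motion with Hurst index $1/4$. This law takes the place of Chernoff's distribution.

(ii) For $r=2$ and $h=n^{-1/7}$ the rate is $n^{16/49}$. Higher-order kernels reduce the loss but never remove it. The loss is numerically small and our error terms decay slowly, so we make no claim about the accuracy of the limit in moderate samples.

(iii) The theorems of Delsol and Van Keilegom (2015) are not contradicted. Rather, their conditions (B1)–(B4) cannot hold for this estimator with $r_n=n^{1/3}$. Uniform closeness of $\hat g_\theta$ to $g_\theta$ does not control the increments of $\hat g_\theta$ in $\theta$.

(iv) We do not treat multivariate $Z$, critical points of $g$ inside $I$, or kernels that are not flat at the origin when both steps use the same sample.

## 5 Restoring the cube root rate

The mechanism suggests a remedy: make the first step linear in $\beta$. Compute $\hat g$ and a pilot estimator $\tilde\beta=\beta_0+\tilde\theta$ as above from the first $n_1=\lceil n/\log n\rceil$ observations, with a bandwidth $h_1$. Put $\delta_1=(n_1h_1)^{-1/3}$ and
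$$\hat\mu_j(z)=-\delta_1^{-1/2}\big\{\hat g_{\tilde\theta+\delta_1^{1/2}e_j}(z)-\hat g_{\tilde\theta}(z)\big\},\qquad j=1,\dots,d,$$
where $e_j$ is the $j$th unit vector. Let $\check\beta$ maximize, over $\|\beta-\tilde\beta\|\le1/\log n$,
$$\sum_{i>n_1}S_i1\{Z_i\in I\}1\{X_{0i}+\beta^TX_i+\hat g_{\tilde\theta}(Z_i)-(\beta-\tilde\beta)^T\hat\mu(Z_i)\ge0\}.$$
Given Theorem 1, the next result follows from standard cube root arguments. It shows that the loss in Theorem 2 is due to the estimator and not to the model.

**Theorem 3** *Assume (A1)–(A4) and (A5)(a), with $(n_1,h_1)$ in place of $(n,h)$. Then*
$$n^{1/3}(\check\beta-\beta_0)\xrightarrow{\ \mathcal L\ }\operatorname{argmax}_u\{\mathbb G_0(u)-\tfrac12u^THu\},$$
*where $\mathbb G_0$ is defined like $\mathbb G$, with $\Gamma$ replaced by*
$$\Gamma_0(u)=\int_IE\big[f(g(z),z|X)\,|u^T\{X-\mu(z)\}|\big]dz.$$
*The maximizer of the infeasible criterion $M_n^\circ$ has the same limit.*

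## Appendix: Proofs

Let $\ell=\log n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has outer probability $O(n^{-K})$ for every $K$. We write $U\prec u$, or $U=O_\prec(u)$, if $|U|\le\ell^Cu$ w.o.p. for some $C$. All such bounds are uniform in their arguments. By (A4),
$$nh\delta^3=1,\qquad h^r=O(\delta),\qquad \delta=O(h^{4/3}). \tag{3}$$

We use the following conventions.

- Bernstein's inequality is applied uniformly over classes built from half-spaces, translates of $k$ and Lipschitz weights. Their bracketing numbers are polynomial in $n$ at any polynomial precision, so a union bound suffices.
- We may give the sample used in $K_n$ a Poisson$(n)$ size. This size equals $n$ with probability at least $cn^{-1/2}$, so statements that hold w.o.p. transfer to the original sample.
- The variables whose expectations we take are polynomially bounded in $n$ and the sample size, so bounds of type $\prec$ pass to expectations.
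- We write the proofs for a single interval $I$. Different intervals eventually involve disjoint observations, and the constructions are made on each separately.

Put $p_s=(f+sq)/2$ for $s=\pm1$. The sub-density of $(T_\theta,Z)$ on $\{S=s\}$ is $p_{\theta,s}(t,z)=Ep_s(t+\theta^TX,z|X)$. A Taylor expansion gives
$$Q_\theta(a,z)=-\tfrac12E[\omega(z,X)\{a-g(z)+\theta^TX\}^2]+O(|a-g(z)|^3+\|\theta\|^3).$$
By the sign of $q$ and the implicit function theorem, the following hold on a small ball $\Theta_0$ around $0$, and on a slightly larger one. The map $(\theta,z)\mapsto g_\theta(z)$ is $C^2$, with $|g_\theta'|\ge c$ and $\partial_\theta g_\theta|_{\theta=0}=-\mu$. The densities $p_{\theta,1}$ and $p_{\theta,-1}$ agree at $(g_\theta(z),z)$. Finally,
$$Q_\theta(a,z)-Q_\theta(g_\theta(z),z)\le-c\{a-g_\theta(z)\}^2\ \ (a\in\mathcal A),\qquad M(\theta)=-\tfrac12\theta^TH\theta+O(\|\theta\|^3). \tag{4}$$

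### Proof of Theorem 1

*Step 1: the first step, and consistency.* By Bernstein's inequality, w.o.p. and uniformly in $\theta,a,a',z$,
$$\frac{K_n(\theta,a,z)-K_n(\theta,a',z)}{nh}=Q_\theta(a,z)-Q_\theta(a',z)+O\Big(h^r|a-a'|+\ell^{2/3}\sqrt{\frac{|a-a'|+\delta}{nh}}\Big).$$
Let $\theta\in\Theta_0$, suppose that $K_n(\theta,a,z)$ is within $1/\delta$ of its maximum, and put $x=|a-g_\theta(z)|/\delta$. Then (3) and (4) give $cx^2\le C\{1+x+\ell^{2/3}(x+1)^{1/2}\}$. Hence
$$\text{w.o.p., every such }a\text{ satisfies }|a-g_\theta(z)|\le\ell\delta. \tag{5}$$

On all of $\Theta$, the same expansion, (A3) and compactness show that $g_\theta(z)$ is continuous and that $\hat g_\theta(z)-g_\theta(z)\to0$ uniformly in probability. Bracketing between $g_\theta\pm\epsilon$ then shows that $M_n(\theta)-M_n(0)\to M(\theta)$ uniformly in probability. We have $Q_\theta\le0$, and $Q_\theta(a,z)=0$ forces $a+\theta^TX=g(z)$ a.s. So the continuous function $M$ is negative except at $0$, and $\hat\theta\to0$ in probability.

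*Step 2: separating the two steps.* Fix $b\ge1$ and $\theta_*\in\Theta_0$, and write $T_*=T_{\theta_*}$ and $g_*=g_{\theta_*}$. Set
$$\mathcal B=\{\theta:\|\theta-\theta_*\|\le\ell^b\delta\},\qquad w=\ell^{b+1}\delta,\qquad J(z)=[g_*(z)-w,\,g_*(z)+w].$$
Note that $w=o(h)$. Let $\tilde g_\theta(z)$ be the smallest maximizer of $K_n(\theta,\cdot,z)$ over $J(z)$. By (5), w.o.p. $\tilde g_\theta=\hat g_\theta$ on $I$ for all $\theta\in\mathcal B$. Define
$$e_i(\theta,z)=1\{T_{\theta i}\le\tilde g_\theta(z)\}-1\{T_{*i}\le g_*(z)\},$$
$$m_i(\theta)=S_i1\{Z_i\in I\}e_i(\theta,Z_i),\qquad D(\theta)=\sum_im_i(\theta).$$
Thus $D(\theta)=n\{M_n(\theta)-M_n^\circ(\theta_*)\}$ w.o.p.

Consider case (a), and let $I'$ be an interval slightly larger than $I$. Call $i$ *central* if $T_{*i}\in g_*(I')$ and $|Z_i-g_*^{-1}(T_{*i})|\le\eta h/2$. Let $\mathcal F$ be generated by all the $(T_i,X_i,S_i)$, the set of central indices, and the $Z_i$ with $i$ not central.

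The key fact is that *$\tilde g_\theta(z)$ is $\mathcal F$-measurable.* Indeed, observation $i$ affects the increments of $K_n(\theta,\cdot,z)$ on $J(z)$ only if $|T_{*i}-g_*(z)|\le Cw$. If $i$ is also central, then $|Z_i-z|\le\eta h/2+C'w\le\eta h$. Its kernel weight is therefore $k(0)$, whatever the value of $Z_i$.

Given $\mathcal F$, the central $Z_i$ are independent. They have densities $\rho_i(z)\le C/h$, proportional to $p_{S_i}(T_i,z|X_i)$ on the admissible interval. Put $\rho_i=0$ for the other indices, for which $m_i\equiv0$. The $m_i(\theta)$ are then conditionally independent, and
$$|m_i(\theta)|\le1,\qquad P(m_i(\theta)\ne0\mid\mathcal F)\le Cw/h,\qquad\sum_iE(m_i(\theta)^2\mid\mathcal F)\prec n\delta. \tag{6}$$
The last bound holds because there are $O(nh)$ central indices w.o.p.

Define
$$\mathcal E(\theta)=E(D(\theta)\mid\mathcal F)=\int_Ix_\theta(z)\,dz,$$
$$\mathcal V(\theta,\theta')=\sum_iE\big[\{m_i(\theta)-m_i(\theta')\}^2\mid\mathcal F\big]=\int_Iy_{\theta\theta'}(z)\,dz,$$
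where $x_\theta(z)=\sum_iS_i\rho_i(z)e_i(\theta,z)$ and $y_{\theta\theta'}(z)=\sum_i\rho_i(z)|e_i(\theta,z)-e_i(\theta',z)|$.

Replace the thresholds $\tilde g$ by fixed points of $J(z)$. These sums then have independent terms of size $O(1/h)$, of which $O(nhw)$ are nonzero on average. They deviate from their means by $O_\prec(h^{-1}\delta^{-1})=O_\prec(n\delta^2)$, uniformly in the thresholds. Substituting $\tilde g$ back gives
$$x_\theta(z)=n\{Q_\theta(g_\theta(z),z)-Q_{\theta_*}(g_*(z),z)\}+O_\prec(n\delta^2), \tag{7}$$
and, when $\theta_*=0$,
$$y_{\theta\theta'}(z)=n\bar f(z)|\tilde g_\theta(z)-\tilde g_{\theta'}(z)|+O(n\|\theta-\theta'\|)+O_\prec(n\delta^2). \tag{8}$$
In (7) we used that $Q_\theta(\cdot,z)$ varies by $O(w^2)$ on $J(z)$.

In case (b), let $\mathcal F$ be generated by the auxiliary sample. Conditional independence and (6) are immediate. So are (7) and (8), where $x_\theta$ and $y_{\theta\theta'}$ are now integrals against $nq$ and $nf$.

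*Step 3: reduction to polynomially many $\theta$.* Consider the hyperplanes on which two of the $T_{\theta i}$ entering $K_n$ coincide, or one of them equals an endpoint of $\mathcal A$. They are $\mathcal F$-measurable and cut $\mathcal B$ into at most $n^C$ faces, w.o.p. On a face, the ordering of these numbers is constant.

In case (a), it follows that w.o.p. all $e_i(\theta,\cdot)$ are constant in $\theta$ on each face. This property is $\mathcal F$-measurable.

In case (b), $\hat g_\theta(z)$ is w.o.p. uniformly Lipschitz in $\theta$ on each face. Subdivide the faces into $n^{C'}$ pieces of diameter at most $n^{-2}$. On a piece, $x_\theta$ and $y_{\theta\theta'}$ vary by $O(1)$, and each $m_i$ varies with conditional probability $O(n^{-2})$. So w.o.p. $D$ varies by at most $2\ell$ on every piece. These errors are negligible everywhere below, and we treat the pieces as faces.

*Step 4: the rate.* By (6), the conditional Bernstein inequality and a union bound over faces, $D(\theta)-\mathcal E(\theta)\prec(n\delta)^{1/2}\le n\delta^2$. With (7) this gives
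$$M_n(\theta)-M_n^\circ(\theta_*)=M(\theta)-M(\theta_*)+O_\prec(\delta^2).$$
Use this with $b=1$ and with $\theta_*$ in a $\delta$-net of $\Theta_0$ that contains $0$. Apply Bernstein's inequality to $M_n^\circ(\theta_*)-M_n^\circ(0)$. We obtain, uniformly on $\Theta_0$,
$$M_n(\theta)-M_n(0)=M(\theta)+O_\prec\big(\delta^2+(\|\theta\|/n)^{1/2}\big).$$
Since $n^{-1/3}\le\delta$, consistency and (4) complete the proof. □

### Proof of Theorem 2

We use the construction above with $\theta_*=0$, and with $b$ so large that $P(\hat\theta\in\mathcal B)\to1$. Put
$$\tau=h^{2/7},\qquad s_n=n\delta^2\tau^2.$$
Then $(\delta\tau)^{-1}=n^{1/3}h^{1/21}$ and, by (3), $s_n^2=n\delta\tau^{1/2}$. Lemmas 4–6 are stated and proved at the end of the Appendix.

*Step 1: concentration of $\mathcal E$ and $\mathcal V$.* Under Poisson sampling we claim that
$$\mathcal E(\theta)-E\mathcal E(\theta)\prec n\delta^{5/2},\qquad \mathcal V(\theta,\theta')-E\mathcal V(\theta,\theta')\prec n\delta^{3/2}. \tag{9}$$
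The integrands at $z$ depend only on Poisson points with $|T_i-g(z)|\le Cw$. Since $|g'|\ge c$, we can cut $I$ into $O(1/w)$ intervals of length $O(w)$ such that the integrals over the even intervals are independent, and likewise for the odd ones.

By (7) and (8), the integrands are $O_\prec(L)$, with $L=n\delta^2$ and $L=n\delta$ respectively. Chebyshev's inequality bounds each centered sum by $\ell^CL\delta^{1/2}$ with probability at least $1/2$. By the symmetrization inequality for probabilities (Van der Vaart and Wellner, 1996, Lemma 2.3.7), it then suffices to bound the supremum of the uncentered sums with independent random signs. Given the data, these sums run over polynomially many faces or pairs of faces. Hoeffding's inequality bounds them by $O_\prec(Lw\cdot w^{-1/2})$, which proves (9).

*Step 2: the conditional mean and variance.* By (9), Lemma 4 and (3),
$$\mathcal E(\theta)-\mathcal E(0)-nM(\theta)\prec n\delta^2(\delta^{1/2}+h)=O(s_nh^{2/3-4/7}). \tag{10}$$
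By (8), (9) and Lemma 5, for $\|t\|,\|t'\|\le\ell^b$,
$$\frac{\mathcal V(\delta t,\delta t')}{n\delta}=\int_I\bar f(z)\varrho(z)\Psi\big(\pi_{z,(t-t')/\varrho(z)}\big)dz+O(\|t-t'\|)+O_\prec(h^{1/4}), \tag{11}$$
where $\Psi$ is defined just before Lemma 5. Both statements hold w.o.p., so they transfer to samples of size $n$, to which we now return.

For $\|u\|\le\ell^b/\tau$ and $\theta=\delta\tau u$, define
$$\mathbb G_n(u)=s_n^{-1}\{D(\theta)-D(0)-\mathcal E(\theta)+\mathcal E(0)\}.$$
By (4) and (10), with probability tending to one and uniformly in $u$,
$$ns_n^{-1}\{M_n(\delta\tau u)-M_n(0)\}=\mathbb G_n(u)-\tfrac12u^THu+o(1+\|u\|^2). \tag{12}$$
By (6) and the Cauchy–Schwarz inequality, the conditional variance of $D(\theta)-D(\theta')$ equals $\{1+O(w/h)\}\mathcal V(\theta,\theta')$. Since $h^{1/4}/\tau^{1/2}=h^{3/28}$, (11) and Lemma 6 give, w.o.p.,
$$\operatorname{Var}\{\mathbb G_n(u)-\mathbb G_n(u')\mid\mathcal F\}\le C(\|u-u'\|^{1/2}+\|u-u'\|)+n^{-c}. \tag{13}$$
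For fixed $u,u'$, dominated convergence in (11) shows that this variance tends in probability to $\Gamma(u-u')$.

*Step 3: weak convergence.* Given $\mathcal F$, the process $\mathbb G_n$ is a sum of independent centered terms of size $O(1/s_n)$, and $s_n\ge n^c$. Lindeberg's theorem gives convergence of its finite-dimensional distributions to those of $\mathbb G$.

Consider $N\ge2$ such sums, with variances at most $v$. By Bernstein's inequality, their expected maximum is at most $C\{(v\log N)^{1/2}+s_n^{-1}\log N\}$. We apply this bound and (13) along dyadic grids, down to mesh $\ell^{-8}$. The last links, from an arbitrary $u$ to the finest grid, have variance $O(\ell^{-4})$. By Step 3 of the previous proof they comprise at most $n^C$ distinct variables, so their contribution is $O(\ell^{-3/2})$.

The dyadic series converges by (13). This yields asymptotic equicontinuity on compact sets. It also yields, on $\mathcal F$-measurable events of probability tending to one,
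$$E\Big[\sup_{\|u\|\le R}|\mathbb G_n(u)|\ \Big|\ \mathcal F\Big]\le CR^{1/2},\qquad 1\le R\le\ell^b/\tau. \tag{14}$$

*Step 4: the maximizer.* By (12), (14) and Markov's inequality on dyadic shells,
$$\limsup_nP(\|\hat\theta\|>2^j\delta\tau)\le C\sum_{i\ge j}2^{-3i/2}.$$
So $\hat\theta/(\delta\tau)$ is tight. The bound (14) also holds for $\mathbb G$, so the limit criterion tends to $-\infty$ at infinity. A continuous Gaussian process with nondegenerate increments has a.s. at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). The argmax theorem (Van der Vaart and Wellner, 1996, Theorem 3.2.2) now gives the stated convergence.

Finally, fix $u\ne0$ and $j\ge1$. As $\epsilon\to0$, the standardized values of $\mathbb G$ at $\epsilon u,\dots,\epsilon^ju$ become independent, and the quadratic drift becomes negligible. The probability that the limit criterion is nonpositive at all these points tends to $2^{-j}$. Hence $P(u^*=0)=0$. □

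### Proof of Theorem 3

Put $\gamma=\hat g_{\tilde\theta}+\tilde\theta^T\hat\mu$. By Theorem 1 and the smoothness of $g_\theta$, with probability tending to one,
$$\|\tilde\theta\|+\sup_I|\gamma-g|\le\ell^C\delta_1,\qquad\sup_I\|\hat\mu-\mu\|\le\ell^C\delta_1^{1/2}.$$
Condition on a pilot sample with these properties. Up to a term that is free of $\theta$, the criterion is an i.i.d. sum of the variables
$$m_\theta=S1\{Z\in I\}\big[1\{T\le\gamma(Z)+\theta^T(X-\hat\mu(Z))\}-1\{T\le\gamma(Z)\}\big].$$
Expanding $q$ around $g(z)$ gives, for $\|\theta\|\le2/\ell$,
$$Em_\theta=-\tfrac12\theta^T\{H+o(1)\}\theta-\theta^T\!\int_I\bar\omega\,(\gamma-g)(\mu-\hat\mu)\,dz+O(\ell^C\delta_1^2\|\theta\|).$$
Since $\delta_1^{3/2}\prec n^{-2/5}$, the last two terms are $o(n^{-1/3}\|\theta\|)$.

Moreover, $E(m_\theta-m_{\theta'})^2=\{1+o(1)\}\Gamma_0(\theta-\theta')$, and the oscillation of $m_\theta$ on any ball of radius $\epsilon$ has second moment $O(\epsilon)$. The bracketing maximal inequality (Van der Vaart and Wellner, 1996, Theorem 2.14.2) therefore bounds the empirical process on $\|\theta\|\le\epsilon$ by $C\epsilon^{1/2}$ in mean. Peeling gives the rate $n^{1/3}$.

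Lindeberg's theorem and chaining, as in the previous proof, show that the rescaled criterion converges on compact sets to $\mathbb G_0(u)-\frac12u^THu$. The argmax theorem concludes the proof. The same argument applies to $M_n^\circ$, because $g_\theta=g-\theta^T\mu+O(\|\theta\|^2)$. □

It remains to prove the three lemmas. The first shows that overfitting, although not negligible, is almost constant in $\theta$.

**Lemma 4** *With $\theta_*=0$ and Poisson sampling, $ED(\theta)-ED(0)-nM(\theta)\prec n\delta^2h$ on $\mathcal B$.*

**Proof.** In case (a), add to the sample a point with $(T_\theta,Z,S)=(t,z,s)$. Let $\varpi_{\theta,s}(t,z)$ be the probability that this changes $1\{t\le\tilde g_\theta(z)\}$. Since $k(0)>0$, any change has the sign of $s$. The Mecke formula expresses the mean of a sum over Poisson points as an integral over an added point. It gives
$$ED(\theta)=nM(\theta)+n\int_I\{E_1(\theta,z)+E_2(\theta,z)\}dz,$$
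where
$$E_1=EQ_\theta(\tilde g_\theta(z),z)-Q_\theta(g_\theta(z),z),\qquad E_2=\sum_s\int p_{\theta,s}(t,z)\varpi_{\theta,s}(t,z)\,dt\ge0.$$
In case (b) the same formula holds with $E_2=0$. We have $E_1=O(w^2)$, so (7) implies $\int_IE_2(0,z)dz\prec\delta^2$.

Fix $z$. The ratio $\alpha=p_{0,s}(g(z),z)/p_{\theta,s}(g_\theta(z),z)$ does not depend on $s$, and $\alpha=1+O(\|\theta\|)$. Apply to every $T_{\theta i}$ the increasing map $\psi(t)=g(z)+\{t-g_\theta(z)\}/\alpha$. This commutes with taking the smallest maximizer. By (5), with or without the added point, we may replace the window $\psi(J(z))$ by $J(z)$ at a cost $O(n^{-K})$.

The transformed points have sub-densities
$$p^\psi_s(t,z')=\alpha\,p_{\theta,s}(\psi^{-1}(t),z').$$
The difference $p^\psi_s-p_{0,s}$ vanishes at $(g(z),z)$ and has gradient $O(\|\theta\|)$. So it is $O_\prec(\delta h)$ on the box $J(z)\times[z-h,z+h]$.

This box contains $O_\prec(\delta^{-2})$ points on average. By Bernstein's inequality, the log-likelihood ratio between the two Poisson processes on the box is $O_\prec(h)$ under either law. Hence the probabilities of any event under the two laws agree up to a factor $1+O_\prec(h)$ and an additive error $O(n^{-K})$.

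After the change of variable $\psi$ in the integrals, this gives
$$E_2(\theta,z)=\{1+O_\prec(h)\}E_2(0,z)+O(n^{-K}).$$
Also, $E_1(\theta,z)$ is the mean of the integral of $\sum_ss\,p^\psi_s(\cdot,z)$ from $g(z)$ to the transformed maximizer. That integral is $O(w^2)$, and it changes by $O_\prec(\delta^2h)$ when $p^\psi_s$ is replaced by $p_{0,s}$. So $E_1(\theta,z)-E_1(0,z)\prec\delta^2h$. Integrating over $z$ proves the lemma. □

For a compactly supported law $\pi$ on $\mathbb R$, let $\mathcal W$ be Gaussian white noise on $\mathbb R^2$ with control measure $dv\,\pi(dx)$. Put
$$B_\epsilon(a)=\mathcal W\big(1\{v\le a+\epsilon x\}-1\{v\le0\}\big),\qquad V_\epsilon=\operatorname{argmax}_a\{B_\epsilon(a)-a^2\}.$$
For each $\epsilon$, the increments of $B_\epsilon$ are those of a standard two-sided Brownian motion. Define $\Psi(\pi)=E|V_1-V_0|$. If $\pi^\epsilon$ is the image of $\pi$ under $x\mapsto\epsilon x$, then $\Psi(\pi^\epsilon)=E|V_\epsilon-V_0|$.

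**Lemma 5** *With $\theta_*=0$ and Poisson sampling, uniformly in $z\in I$ and $\|t\|,\|t'\|\le\ell^b$,*
$$\delta^{-1}E|\tilde g_{\delta t}(z)-\tilde g_{\delta t'}(z)|=\varrho(z)\Psi\big(\pi_{z,(t-t')/\varrho(z)}\big)+O(\|t-t'\|)+O_\prec(h^{1/4}).$$

**Proof.** The variable $\tilde a_t=\{\tilde g_{\delta t}(z)-g(z)\}/\delta$ is the smallest maximizer over $|a|\le\ell^{b+1}$ of
$$\Xi_t(a)=\delta\{K_n(\delta t,g(z)+\delta a,z)-K_n(0,g(z),z)\}.$$
Let $\gamma_n(x)=\delta^{-1}\int k(u)q(g(z),z+hu|x)du$, which is bounded by (3). Up to errors $O_\prec(h)$, the means and covariances of $\Xi$ are those of
$$\Xi^G_t(a)=\Big(\bar f(z)\!\int\! k^2\Big)^{1/2}\mathcal W_z\big(1\{v\le a+t^Tx\}-1\{v\le0\}\big)+E\big[\gamma_n(X)(a+t^TX)-\tfrac12\omega(z,X)(a+t^TX)^2\big],$$
where $\mathcal W_z$ is white noise with control measure $dv\,\nu_z(dx)$.

Let $a_t$ maximize $\Xi_t^G$ over $\mathbb R$. As a function of $a$, the drift is a constant minus $\frac12\bar\omega(z)\{a+t^T\mu(z)-a_*\}^2$, where $a_*$ is bounded and does not depend on $t$. The shear $v\mapsto v-a_*-t'^T\{x-\mu(z)\}$ preserves the control measure. Applying it, and rescaling $a$ by $\varrho(z)$, gives
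$$E|a_t-a_{t'}+(t-t')^T\mu(z)|=\varrho(z)\Psi\big(\pi_{z,(t-t')/\varrho(z)}\big).$$

It remains to compare $\tilde a$ with $a$. We have $E|\tilde a_t-\tilde a_{t'}|=\int P(y\text{ lies between }\tilde a_t\text{ and }\tilde a_{t'})dy$. Moreover, $\tilde a_t>y$ if and only if
$$\Delta_t(y):=\sup_{a>y}\Xi_t(a)-\sup_{a\le y}\Xi_t(a)>0.$$
So it suffices to compare $P(\Delta_t(y)>0\ge\Delta_{t'}(y))$ with its Gaussian counterpart, for $|y|\le\ell^{b+1}$. In the Gaussian model, all points within $1$ of the maximum lie w.o.p. in $|a|\le\ell^{b+1}/2$, so truncating the suprema is harmless. By (16) below, the untruncated Gaussian $\Delta_t(y)$ has a density that is $O_\prec(1)$.

Put $\epsilon=h^{1/4}$. Restricting $a$ to a grid of mesh $h$ changes the four suprema by $O_\prec(h^{1/2})=o(\epsilon)$ in both models. Replace each grid maximum $\max_jx_j$ by $(\epsilon/\ell)\log\sum_j\exp(\ell x_j/\epsilon)$, which changes it by $O(\epsilon)$. Replace the indicators by upper and lower smooth steps of width $C\epsilon$.

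The indicator of our event then lies w.o.p. between two smooth functions $F$ of the grid values. Their Gaussian expectations differ by $O_\prec(\epsilon)$. For $j\le3$, the absolute values of their partial derivatives of order $j$ sum to $O((\ell/\epsilon)^j)$.

Both grid vectors are infinitely divisible. Run the Lévy process of the first for time $s$ and, independently, that of the second for time $1-s$. Differentiate the expectation of $F$ at their sum with respect to $s$, and expand $F$ to third order in the jumps. The jumps have supremum norm $O(\delta)$ and total rate $O_\prec(\delta^{-2})$. Therefore
$$EF(\Xi)-EF(\Xi^G)\prec h\epsilon^{-1}+h\epsilon^{-2}+\delta\epsilon^{-3}=O(h^{1/2}).$$
Integrating over $y$ completes the proof. □

**Lemma 6** *There is a universal constant $C$ such that $E|V_\epsilon-V_0|\le C\epsilon^{1/2}$ for every $\epsilon>0$ and every $\pi$ supported in $[-1,1]$. For every compactly supported $\pi$,*
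$$\lim_{\epsilon\to0}\epsilon^{-1/2}E|V_\epsilon-V_0|=\kappa\,\chi(\pi).$$
*Here $0<\kappa<\infty$ and $\chi(\pi)<\infty$, and $\chi(\pi)>0$ unless $\pi$ is a point mass.*

**Proof.** By scaling we may assume that $\pi$ is supported in $[-1,1]$. The law of $V_\epsilon$ does not depend on $\epsilon$ and has sub-Gaussian tails, so we may also assume $\epsilon\le1/28$.

Fix $y$ and put $\lambda=-2y$. For $j\in\{0,\epsilon\}$ define
$$Y_j(s)=B_j(y+s)-B_0(y)+\lambda s-s^2,\qquad R_j=\max_{s\ge j}Y_j(s),\qquad L_j=\max_{s\le-j}Y_j(s).$$
The pairs $(R_0,R_\epsilon)$ and $(L_0,L_\epsilon)$ use the noise on opposite sides of $v=y$, so they are independent. The variables $R_0$ and $L_0$ have densities $\varphi_\lambda$ and $\varphi_{-\lambda}$.

Let $F_y$ be the event that $R_0-L_0$ and $R_\epsilon-L_\epsilon$ have opposite signs. Unless $|V_\epsilon-y|\le\epsilon$, this is the event that $y$ lies between $V_0$ and $V_\epsilon$. Using also the tails of $V_\epsilon$, we get
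$$E|V_\epsilon-V_0|=\int_{|y|\le\log(1/\epsilon)}P(F_y)\,dy+O(\epsilon).$$
Put $U=(R_\epsilon-R_0)/\sqrt\epsilon$ and $U'=(L_\epsilon-L_0)/\sqrt\epsilon$. Then $F_y$ occurs exactly when $(R_0-L_0)/\sqrt\epsilon$ lies between $0$ and $U'-U$.

*Step 1: density bounds.* Recall that
$$P\Big(\max_{s\le t}\{B(s)+ms\}\le x\Big)=\Phi\Big(\frac{x-mt}{\sqrt t}\Big)-e^{2mx}\Phi\Big(\frac{-x-mt}{\sqrt t}\Big).$$
Since $s^2\le s$ on $[0,1]$, this gives
$$P\Big(\max_{s\le t}\{B(s)+ms-s^2\}\le x\Big)\le\begin{cases}Cx(t^{-1/2}+|m|),&t\le1,\\ Cx(1+|m|)e^{x-m_+},&t=1.\end{cases} \tag{15}$$

Let $\rho$ be the first time $s\ge0$ at which $Y_0$ hits the level $v>0$. The strong Markov property and (15) yield
$$\varphi_\lambda(v)\le CE\big[(1+|\lambda-2\rho|)e^{-(\lambda-2\rho)_+};\ \rho<\infty\big].$$
When it is finite, $\rho$ is at most $\lambda_++1+\sup_{s\ge1}|B(s)|/s$, where $B$ is the Brownian part of $Y_0$. If $\lambda\ge0$ and $v\le3$, then $P(\rho>1)\le Ce^{-\lambda}$. If $\lambda\le0$, then $P(\rho<\infty)\le e^{-2|\lambda|v}$. By the Cauchy–Schwarz inequality,
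$$\varphi_\lambda(v)\le C(1+|\lambda|)\ \text{ always},\qquad \varphi_\lambda(v)\le Ce^{-c|\lambda|}\ \text{ if }\lambda\ge0,\ v\le3\text{ or }\lambda\le0,\ v\ge1. \tag{16}$$
Hence $\kappa<\infty$. By Girsanov's theorem $\varphi_\lambda>0$ a.e. on $(0,\infty)$, so $\kappa>0$.

Let $\varphi^*_\lambda(v)=\sup_{|v'-v|\le1}\varphi_\lambda(v')$. Splitting according to whether $R_0\ge2$, we obtain from (16)
$$E\varphi^*_{-\lambda}(R_0)^2\le Ce^{-c|\lambda|}. \tag{17}$$

*Step 2: the size of $U$.* Let $\sigma_j$ be the point at which $R_j$ is attained. For integers $m\ge0$ put $K_m=[(m-3)\epsilon,(m+4)\epsilon]$ and
$$O_{j,m}=\operatorname{osc}_{K_m}Y_j+\sup_{m\epsilon\le s\le(m+2)\epsilon}|Y_\epsilon(s)-Y_0(s)|.$$
Let $O_j=O_{j,\lfloor\sigma_j/\epsilon\rfloor}$. Evaluating $Y_0$ at $\sigma_\epsilon$ and $Y_\epsilon$ at $\sigma_0\vee\epsilon$ shows that
$$|R_\epsilon-R_0|\le O_0+O_\epsilon,\qquad R_0-Y_0(\sigma_\epsilon)\le O_0+O_\epsilon. \tag{18}$$

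The variable $O_{j,m}$ depends only on the noise in $\{(v,x):v-y-jx\in K_m\}$. It is therefore independent of the increments of $Y_j$ to the left and to the right of $K_m$, which are also independent of each other. With $\lambda_m=\lambda-2m\epsilon$, we have
$$O_{j,m}\le\sqrt\epsilon\,G_m+7\epsilon(1+|\lambda_m|),$$
where the $G_m$ are uniformly sub-Gaussian.

Suppose that $\lfloor\sigma_j/\epsilon\rfloor=m\ge5$. Then, starting from either end of $K_m$ and moving outwards within $[\epsilon,\infty)$, the process $Y_j$ rises by at most $O_{j,m}$. Its initial slopes are $\pm\lambda_m+O(\epsilon)$, and the left piece has length $(m-4)\epsilon$. Applying (15) on both sides gives
$$E\big[O_{j,m}^2;\lfloor\sigma_j/\epsilon\rfloor=m\big]\le C\epsilon^2(1+|\lambda_m|)^6\times\begin{cases}e^{-|\lambda_m|/2},&(m-4)\epsilon\ge1,\\ \{(m-4)\epsilon\}^{-1/2},&0<(m-4)\epsilon<1.\end{cases}$$
The terms with $m\le4$ are at most $C\epsilon(1+|\lambda|)^2$. Summing over $m$, we find $EO_j^2\le C\epsilon(1+|\lambda|)^6$. Therefore
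$$EU^2+EU'^2\le C(1+|\lambda|)^6. \tag{19}$$

*Step 3: domination.* On $F_y$ we have $|R_0-L_0|\le2\sqrt\epsilon\max(|U|,|U'|)$. Since $L_0$ is independent of $(R_0,U)$,
$$P(|R_0-L_0|\le2\sqrt\epsilon|U|)\le4\sqrt\epsilon\,E[|U|\varphi^*_{-\lambda}(R_0)]+4\epsilon EU^2.$$
The same holds with the two sides exchanged. By (17) and (19),
$$P(F_y)\le C\sqrt\epsilon\,e^{-c|y|}+C\epsilon(1+|y|)^6. \tag{20}$$
This proves the first assertion of the lemma. The same argument shows that, for fixed $y$ and $K>0$,
$$P(F_y,\ |R_0-L_0|>K\sqrt\epsilon)\le C_y\sqrt\epsilon/K. \tag{21}$$

*Step 4: the process near its maximum.* Fix $y$. We claim that the conditional law of $U$ given $R_0$ tends to the law of $\xi_\pi$, in mean for the bounded Lipschitz distance.

Given the location of its maximum on a compact interval, a Brownian motion seen from that maximum consists of two independent meanders (Denisov, 1984). Given its endpoint, a meander is a Bessel(3) bridge (Imhof, 1984). Apply these facts and Girsanov's theorem on $[0,t]$, on the event $\{2\sigma_0<t\}$, and let $t\to\infty$. It follows that, given $(\sigma_0,R_0)$, the law of $\{R_0-Y_0(\sigma_0+s):|s|\le\sigma_0/2\}$ is a.s. absolutely continuous with respect to that of $\mathcal R$.

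Put $\mathcal R_\epsilon(u)=\epsilon^{-1/2}\{R_0-Y_0(\sigma_0+\epsilon u)\}$. Absolute continuity has two consequences.

First, $\mathcal R$ is self-similar and has a trivial germ $\sigma$-field at $0$. By reverse martingale convergence, the conditional law of $\mathcal R_\epsilon$ tends to that of $\mathcal R$ in total variation on bounded intervals.

Second, $\mathcal R$ is transient and $\sigma_0$ is the unique maximizer. So the infimum of $\mathcal R_\epsilon(u)$ over $|u|>K$ with $\sigma_0+\epsilon u\ge0$ tends to infinity in probability, as $\epsilon\to0$ and then $K\to\infty$. Together with (18), this gives $\sigma_\epsilon-\sigma_0=O_P(\epsilon)$.

Now project the white noise on the functions of $v$ alone. This gives
$$B_\epsilon(a)=\int B_0(a+\epsilon x)\pi(dx)+\zeta_\epsilon(a),$$
where $\zeta_\epsilon$ is stationary and independent of $B_0$. Computing covariances shows that $\epsilon^{-1/2}\zeta_\epsilon(\epsilon\,\cdot)$ has the law of $\zeta$. Hence, uniformly in $|u|\le K$,
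$$\frac{Y_\epsilon(\sigma_0+\epsilon u)-R_0}{\sqrt\epsilon}=\frac{\zeta_\epsilon(y+\sigma_0+\epsilon u)}{\sqrt\epsilon}-\int\mathcal R_\epsilon(u+x)\pi(dx)+o_P(1).$$
Given $B_0$, the first term on the right has the law of $\zeta$. Take the supremum over $|u|\le K$, then let $\epsilon\to0$ and $K\to\infty$. This proves the claim, and (19) shows that $E\xi_\pi^2<\infty$. The same argument applies to $U'$ given $L_0$.

If $\pi$ is not a point mass, then $\zeta(0)$ is a nondegenerate normal variable. Since $\xi_\pi\ge\zeta(0)-\int\mathcal R\,d\pi$, the variable $\xi_\pi$ is unbounded above. Hence $\chi(\pi)>0$.

*Step 5: the limit.* By the independence of the two sides,
$$\frac{P(F_y)}{\sqrt\epsilon}=\iint\varphi_\lambda(v+\sqrt\epsilon x)\varphi_{-\lambda}(v)\,P\big(x\text{ lies between }0\text{ and }U'-U\ \big|\ R_0=v+\sqrt\epsilon x,\ L_0=v\big)\,dv\,dx.$$
The densities are bounded, and translation is continuous in $L^1$. So by Step 4, for almost every $x$, the integral over $v$ tends to
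$$P(x\text{ lies between }0\text{ and }\xi'_\pi-\xi_\pi)\int\varphi_\lambda\varphi_{-\lambda}.$$
Use bounded convergence on $|x|\le K$ and (21) on $|x|>K$. We obtain
$$\epsilon^{-1/2}P(F_y)\to\chi(\pi)\int\varphi_{-2y}\varphi_{2y}.$$
The bound (20) allows us to integrate this limit over $y$, which gives $\kappa\chi(\pi)$. □

## References

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Annals of Statistics*, **34**, 1874-1930.

Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Annals of Applied Probability*, **5**, 875-896.

Chen, L.-Y., Lee, S. and Sung, M.J. (2014). Maximum score estimation with nonparametrically generated regressors. *Econometrics Journal*, **17**, 271-300.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, **41**, 2786-2819.

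Corwin, I., Hammond, A., Hegde, M. and Matetski, K. (2021). Exceptional times when the KPZ fixed point violates Johansson's conjecture on maximizer uniqueness. arXiv:2101.04205.

Delsol, L. and Van Keilegom, I. (2015). Semiparametric M-estimation with non-smooth criterion functions. Preprint, version of February 23.

Denisov, I.V. (1984). A random walk and a Wiener process near a maximum. *Theory of Probability and its Applications*, **28**, 821-824.

Gao, W.Y., Xu, S. and Xu, K. (2020). Two-stage maximum score estimator. arXiv:2009.02854.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields*, **81**, 79-109.

Horowitz, J.L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, **60**, 505-531.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *Journal of Applied Probability*, **21**, 500-510.

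Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191-219.

Krief, J.M. (2014). An integrated kernel-weighted smoothed maximum score estimator for the partially linear binary response model. *Econometric Theory*, **30**, 647-675.

Manski, C.F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, **3**, 205-228.

McKeague, I.W. and Sen, B. (2010). Fractals with point impact in functional linear regression. *Annals of Statistics*, **38**, 2559-2586.

Seo, M.H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Annals of Statistics*, **46**, 344-369.

Van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
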